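# THE ENERGIES OF SOFTMAX NETWORKS: A LOCAL NORMAL FORM AT EVERY DEPTH AND A COMPLETE LIST FOR ONE LAYER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Energy-based accounts of attention usually rest on the log-sum-exp potential. We determine which other potentials can occur. We study networks built from sums, products, and softmax operations. This class contains transformers of any depth with sigmoid, tanh, or SwiGLU feed-forward blocks, provided they have no normalization layers. If such a network is a gradient, then near every point outside a proper analytic subset its potential is a finite sum of four kinds of terms: log-sum-exps, arctangents of attention outputs, a rational function of the input and the exponentiated scores, and one-variable functions of scores. Only integer combinations of the network's own scores are needed, and no genericity is assumed. For one layer, with any number of heads and either fixed or evolving tokens, the decomposition is global and has a converse. It then lists all possible energies, and none of the four kinds can be omitted. The factors of the partition functions govern which kinds can appear. As one consequence, on at least three tokens, every gradient formed by weighting polynomial values with unmasked bilinear self-attention has an energy of Energy Transformer type, up to a polynomial.

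## 1 INTRODUCTION

An attention update that is the gradient of a scalar function can be studied through that function. This idea comes from associative memory (Hopfield, 1982). It underlies modern Hopfield networks (Ramsauer et al., 2021), the Energy Transformer (Hoover et al., 2023), and recent energy-based parameterizations of language models (Xu et al., 2026). These constructions choose a log-sum-exp energy and differentiate it. We ask the converse question: if an attention network is a gradient, what must its energy be?

Earlier work gives tests for conservativeness and solves special cases. Im et al. (2016) apply Jacobian symmetry to auto-encoders, Saremi (2019) to deep feedforward networks, and Smart et al. (2025) to attention. Sander et al. (2022) show that mean-field softmax attention is not a Wasserstein gradient. Our starting point is Anonymous (2026), who reduce conservativeness of one fixed-memory head to linear equations indexed by sums of key pairs. They solve these equations for distinct pair sums and for binary Cartesian memories, and find combinations of log-sum-exps in both cases. They do not classify the remaining memories, and they leave interacting heads and evolving memories open.

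We prove a normal form for every conservative network built from sums, products, and softmax. It has four kinds of terms, all assembled from the scores that the network already computes. At arbitrary depth, the formula holds locally outside a proper analytic subset (Theorem 2). For one layer it is global, and every function of that form is the energy of some layer (Theorem 5). We also locate the source of each term in the factorization of the partition functions (Theorem 6). Normalization layers are outside the class studied.

The closest mathematical results concern integration in finite terms. A closed rational one-form is an exact form plus logarithmic differentials. This classical fact underlies the factorization criteria of Ruppert (1986) and Gao (2003); see also Chen et al. (2026). After an exponential substitution, it applies to a fixed-memory layer with rational keys. Combot (2019) treats a rational form multiplied by one hyperexponential function. Liouville's theorem allows nested exponentials, but assumes that an elementary primitive exists (Rosenlicht, 1976).

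A softmax network usually has many more independent exponentials than input coordinates, and its primitive is not known beforehand to be elementary. Our proof uses Hermite reduction (Bronstein, 2005) and the theorem of Ax (1971). Pila and Tsimerman (2022) and Jaoui and Kirby (2025) apply theorems of Ax type to other integrability questions. The observation specific to softmax is that sending one exponential to zero leaves a simpler network that is still conservative. This permits an induction through any number of layers.

## 2 SETUP AND READOUT STRUCTURE

A *softmax network* is a map $F:\mathbb R^d\to\mathbb R^d$ obtained from the coordinates of $q$ and real constants by finitely many additions, multiplications, and applications of softmax. The inputs to these softmax operations are its *scores*. The state $q$ may be one query or the concatenation of all tokens. Residual connections, masks, rotary embeddings, and multiple heads are allowed. Since a sigmoid is a two-term softmax, so are tanh, SiLU, SwiGLU, and the tanh form of GELU.

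A network is *one-layer* if all its scores are polynomials in $q$. Multi-head self-attention is an example. A *fixed-memory map* is a finite sum of heads $U^\top\operatorname{softmax}(Kq+\mu)$, where $\mu$ holds logit biases and the temperature is absorbed into $K$.

The *score group* $\Gamma$ is the additive group generated by the functions $z-z(0)$, where $z$ runs over the scores. An *exponential sum* is a finite sum $\sum c_\gamma e^\gamma$ with $\gamma\in\Gamma$ and $c_\gamma\in\mathbb C$. It is *positive* if it is nonempty and its coefficients are positive. A *readout* is a function

$$
f=\frac{\sum_{\gamma\in S}w_\gamma e^{\gamma}v_\gamma}{\sum_{\gamma\in S}w_\gamma e^{\gamma}},\qquad S\subset\Gamma\text{ finite},\quad w_\gamma>0,\quad v_\gamma\in\mathbb R[q]. \tag{1}
$$

Let $\mathcal A(\Gamma)$ denote the readouts, and $\mathcal B(\Gamma)$ those with constant values $v_\gamma$. A subscript $\mathbb C$ allows complex values.

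Products of positive sums have no cancellation, so passing to a common denominator shows that both sets are algebras. For sums, this is the head-fusion identity used by Usami et al. (2026). The components of $F$ therefore lie in $\mathcal A(\Gamma)$.

List the softmax operations in order of evaluation. Let $\Gamma^{(j)}$ be the part of $\Gamma$ in the rational span of the generators supplied by the first $j$ operations. These subgroups are direct summands, and $\Gamma^{(j)}\subset\mathcal A(\Gamma^{(j-1)})$. Hence $\Gamma$ has a basis with

$$
\gamma_j\in\mathcal A(\mathbb Z\gamma_1+\dots+\mathbb Z\gamma_{j-1}),\qquad j=1,\dots,r. \tag{2}
$$

Put $y_j=e^{\gamma_j}$ and $\mathcal F=\mathbb C(q,y_1,\dots,y_r)$. By (2), this field is closed under the partial derivatives $\partial_a$. They extend uniquely to algebraic extensions, and their common constants remain $\mathbb C$. We identify $F$ with the form $\omega=\sum_aF_a\,dq_a$, so that $DF$ is symmetric exactly when $d\omega=0$.

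We use the following result of Ax (1971, Theorem 3). Let $\mathcal D$ be a set of derivations of a field $L$ of characteristic zero, with common kernel $C$. Suppose $z_1,\dots,z_m\in L$ are $\mathbb Q$-linearly independent modulo $C$, and $t_j\in L^\times$ satisfy $Dt_j=t_jDz_j$ for all $D\in\mathcal D$. Then

$$
\operatorname{trdeg}_C C(z,t)\ge m+\operatorname{rank}(Dz_j)_{D,j}.
$$

**Lemma 1 (Independence).** *The functions $q_1,\dots,q_d,y_1,\dots,y_r$ are algebraically independent over $\mathbb C$. Moreover, let $L$ be algebraic over $\mathcal F$, let $\theta\ne0$ be a one-form over $L$, and put $C_\theta=\{f\in L:df\wedge\theta=0\}$. Then*

$$
\operatorname{trdeg}_{\mathbb C}C_\theta\le 1+\operatorname{rank}(\Gamma\cap C_\theta). \tag{3}
$$

*Proof.* Suppose $\mathcal D$ in Ax's theorem is an $L$-vector space of dimension $n$, and let $\nu=\operatorname{rank}(Dz_j)$. A subspace of dimension $n-\nu$ vanishes on $C(z,t)$, so $L$ has transcendence degree at least $n-\nu$ over that field. Thus $\operatorname{trdeg}_CL\ge m+n$.

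For the first claim, take $L=\mathcal F$, the span of the $\partial_a$, and $z_j=\gamma_j$. For the second, take the combinations of the $\partial_a$ annihilated by $\theta$. They have dimension $d-1$ and common kernel $C_\theta$. Choose $m=r-\operatorname{rank}(\Gamma\cap C_\theta)$ elements of $\Gamma$ that are independent modulo $C_\theta$. Subtracting $m+d-1$ from $\operatorname{trdeg}_{\mathbb C}L=r+d$ gives (3). □

Exponential sums are therefore Laurent polynomials in $y$. They factor uniquely up to the units $ce^\gamma$, and all divisibility statements refer to this factorization.

## 3 A NORMAL FORM AT EVERY DEPTH

**Theorem 2 (Energies of softmax networks).** *Let $F$ be a softmax network with score group $\Gamma$. The following statements are equivalent:*

1. *$DF$ is symmetric on some nonempty open set.*
2. *$F=\nabla\Phi$ on $\mathbb R^d$ for some $\Phi$.*
3. *There is an identity with finitely many terms*

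$$
F=\nabla\Big(g+\sum_j a_j\log Z_j+\sum_j c_j\arctan f_j\Big)+\sum_j\tau_j\nabla h_j. \tag{4}
$$

*Here $a_j,c_j\in\mathbb R$, the $Z_j$ are positive exponential sums, $f_j\in\mathcal B(\Gamma)$, $h_j\in\Gamma\setminus\{0\}$, and $g,\tau_j\in\mathbb R(q,y)$ with $d\tau_j\wedge dh_j=0$.*

*In that case, every point outside a proper analytic subset has a neighborhood on which, up to a constant,*

$$
\Phi=g+\sum_j a_j\log Z_j+\sum_j c_j\arctan f_j+\sum_j\phi_j(h_j) \tag{5}
$$

*for analytic functions $\phi_j$ of one variable.*

We call the last terms in (5) *ridge terms*. The proof has an algebraic step, followed by a step that converts complex factors into real attention functions.

**Proposition 3 (Reduction).** *Let $\Gamma$ have a basis satisfying (2), and let $\omega$ be a closed form with coefficients in $\mathcal A_{\mathbb C}(\Gamma)$. Then*

$$
\omega=dg+\sum_jc_j\frac{dp_j}{p_j}+\sum_j\tau_j\,dh_j, \tag{6}
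$$

*where $g,\tau_j\in\mathcal F$, $c_j\in\mathbb C$, $h_j\in\Gamma\setminus\{0\}$, each $\tau_j\,dh_j$ is closed, and each $p_j$ divides a positive sum.*

*Proof.* We induct on $r$. If $r=0$, then $\omega$ is a closed polynomial form and has a polynomial primitive. Otherwise put $t=y_r$ and $E=\mathbb C(q,y_1,\dots,y_{r-1})$, with algebraic closure $\bar E$. By (2), $\Gamma\subset E$.

*Separating the poles.* Write $\omega=N/Z$ as in (1), with the lowest power of $t$ in $Z$ equal to zero. Every exponent of $N$ occurs in $Z$. Hence $\omega$, as a rational function of $t$, has no pole at $0$ or $\infty$. Its value $\omega_0$ at $t=0$ is again of the form (1), over the first $r-1$ generators.

For each root $\alpha\in\bar E^\times$ of $Z$, define

$$
s_\alpha=\frac{t}{t-\alpha},\qquad \theta_\alpha=\frac{d(t/\alpha)}{t/\alpha}=d\gamma_r-\frac{d\alpha}{\alpha}.
$$

The form $\theta_\alpha$ is closed and has coefficients in $\bar E$. It is nonzero because $t/\alpha\notin\mathbb C$. Partial fractions give a unique finite expansion

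$$
\omega=\omega_0+\sum_\alpha\omega_\alpha,\qquad \omega_\alpha=\sum_{m\ge1}s_\alpha^m\eta_{\alpha,m},
$$

with forms $\eta_{\alpha,m}$ over $\bar E$. Omitting $\alpha$, we have $ds=(s-s^2)\theta$, and so

$$
d(s^m\eta)=s^m(d\eta+m\,\theta\wedge\eta)-m\,s^{m+1}\theta\wedge\eta. \tag{7}
$$

Uniqueness of partial fractions shows that $\omega_0$ and every $\omega_\alpha$ are closed. The induction hypothesis applies to $\omega_0$.

*Lowering the order.* Let $s^m\eta$ be the highest term of $\omega_\alpha$. By (7), $\theta\wedge\eta=0$, so $\eta=a\theta$ with $a\in\bar E$. If $m\ge2$, adding $d(as^{m-1})/(m-1)$ removes this term. Repetition gives

$$
\omega_\alpha=dg_\alpha+\rho_\alpha s_\alpha\theta_\alpha,\qquad \rho_\alpha\in\bar E,\qquad d\rho_\alpha\wedge\theta_\alpha=0. \tag{8}
$$

The last identity holds because $s_\alpha\theta_\alpha=d\log(1-t/\alpha)$ is closed. The procedure commutes with automorphisms of $\bar E$ over $E$, so $\sum_\alpha g_\alpha\in\mathcal F$. We treat the remaining terms one conjugacy class at a time.

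*Constant residues.* If $\rho_\alpha=c\in\mathbb C$, all conjugates of $\alpha$ have the same residue. By Gauss's lemma, they are the roots of an irreducible exponential sum $p$ dividing $Z$. Normalize $p$ as we did $Z$. The class contributes

$$
c\,d\log p-c\,d\log(p|_{t=0}),
$$

and $p|_{t=0}$ divides the positive sum $Z|_{t=0}$.

*Nonconstant residues.* Suppose $\rho_\alpha\notin\mathbb C$. By (8), both $\rho_\alpha$ and $t/\alpha$ lie in $C_{\theta_\alpha}\subset\bar E(t)$. They are algebraically independent, since $\rho_\alpha\in\bar E\setminus\mathbb C$ and $t/\alpha$ is transcendental over $\bar E$. By (3), some nonzero $h\in\Gamma$ satisfies $dh\wedge\theta_\alpha=0$. As $h\in E$, the same $h$ works for every conjugate of $\alpha$. The class therefore contributes a closed form $\tau\,dh$ with $\tau\in\mathcal F$. □

**Lemma 4 (Real form of a factor).** *If $p$ divides a positive sum, then $p$ has no zero on $\mathbb R^d$. The function $\log|p|$ is a real linear combination of logarithms of positive sums. Up to a constant, a continuous branch of $\arg p$ is a real linear combination of functions $\arctan f$ with $f\in\mathcal B(\Gamma)$.*

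Appendix A.1 derives this from Pólya's positivity theorem.

*Proof of Theorem 2.* The map $F$ is analytic on $\mathbb R^d$, so items 1 and 2 are equivalent. Every term in (4) is closed where it is defined, so item 3 implies item 1. If $\omega$ is closed, take real parts in (6) and apply Lemma 4 to obtain (4).

Finally, work near a point where all terms are regular and every $dh_j$ is nonzero. The condition $d\tau_j\wedge dh_j=0$ makes $\tau_j$ an analytic function of $h_j$ there. Integrating that function gives (5). □

No assumption on the parameters was needed. Applying the theorem to $HF$ describes potentials in any constant metric $H$. Since item 1 is local, the theorem also applies to a network with ReLU units on each open region with a fixed activation pattern.

## 4 THE COMPLETE LIST FOR ONE LAYER

Individual terms in (4) may have poles that cancel in the sum. For one layer these poles can be removed, and the normal form becomes an exact description.

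**Theorem 5 (One-layer classification).** *A function $\Phi:\mathbb R^d\to\mathbb R$ is a potential of a one-layer network if and only if it has the form (5) on all of $\mathbb R^d$, where:*

- *all exponents and all $h_j$ are polynomials;*
- *$g$ is a readout, the $Z_j$ are positive sums, and the $f_j$ are readouts with constant values;*
- *each $\phi_j'$ is a readout in one variable.*

*It is a potential of a fixed-memory map if and only if, in addition, all exponents and all $h_j$ can be taken linear and all values constant.*

The next theorem identifies the terms available to a given layer. Call an irreducible exponential sum a *ridge factor* if the differences of its exponents all lie in $\mathbb R[h]$ for one polynomial $h$. For linear scores, this says that its exponents are collinear.

**Theorem 6 (Factors govern the energy).** *Let $F=\nabla\Phi$ be a one-layer network. Let $Z$ be the least common denominator of its components in $\mathbb C[q][y^{\pm1}]$. Then, on $\mathbb R^d$,*

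$$
\Phi=g+\operatorname{Re}\sum_pc_p\log p+\sum_h\phi_h(h). \tag{9}
$$

*Here $c_p\in\mathbb C$, and $p$ runs over the irreducible factors of $Z$ that are not ridge factors. Each $h$ is a polynomial associated with a ridge factor of $Z$, and $\phi_h'$ is a one-variable readout with polynomial exponents. The function $g$ is a readout. If $Z$ has no repeated factor, $g$ can be taken polynomial.*

For a sum of heads, $Z$ divides the least common multiple of their partition functions. Thus a layer can depart from log-sum-exps and polynomials only through a nonreal factor, a repeated factor, or a ridge factor. Appendices A.2–A.4 prove both theorems.

### 4.1 Irreducible memories force tying

**Corollary 7 (Multi-head rigidity).** *Consider a fixed-memory map in which every head has distinct, noncollinear keys. Suppose the partition functions are irreducible and pairwise coprime over the score group. The map is conservative if and only if every head satisfies*

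$$
U_\ell=\alpha_\ell K_\ell+\mathbf 1b_\ell^\top,\qquad \alpha_\ell\in\mathbb R,\quad b_\ell\in\mathbb R^d.
$$

Anonymous (2026) obtain this conclusion for one head with distinct pair sums. Corollary 7 permits many collisions. For example, take the grid $\{0,\dots,m\}^2$, $m\ge1$, with the origin deleted. Its partition function is $S(e^{q_1})S(e^{q_2})-1$, where $S(x)=1+\dots+x^m$. Reverse this polynomial in the second variable. Eisenstein's criterion at a root of $S$ then shows that it is irreducible, so the memory is rigid.

### 4.2 Self-attention admits only log-sum-exp energies

Let $q=(x_1,\dots,x_n)$ consist of $n\ge3$ tokens, and let $A_1,\dots,A_H$ be distinct nonzero matrices. Put

$$
Z_{\ell i}=\sum_{j=1}^ne^{x_i^\top A_\ell x_j},\qquad s_{\ell ij}=e^{x_i^\top A_\ell x_j}/Z_{\ell i}.
$$

**Corollary 8 (Uniqueness of the self-attention energy).** *Let $F=u_0+\sum_{\ell,i,j}s_{\ell ij}u_{\ell ij}$, where $u_0$ and the $u_{\ell ij}$ are arbitrary polynomial vector fields on the whole token space. Then $F$ is conservative if and only if*

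$$
F=\nabla\Big(g+\sum_{\ell,i}c_{\ell i}\log Z_{\ell i}\Big) \tag{10}
$$

*for a polynomial $g$ and real constants $c_{\ell i}$. In particular, the standard layer $F_i=x_i+\sum_{\ell,j}s_{\ell ij}V_\ell x_j$ is conservative only if every $V_\ell$ is zero.*

The logarithmic part of (10) has the form used by Hoover et al. (2023), here with self-scores included. Redesigning the polynomial values, or the tokens to which they are written, cannot produce another kind of energy. Appendix A.5 proves both corollaries.

## 5 EACH KIND OF TERM IS NECESSARY

Write $x=e^{q_1}$ and $y=e^{q_2}$. Each field in Table 1 is a single head $U^\top\operatorname{softmax}(Kq)$, with keys repeated according to the coefficients of its denominator.

**Table 1: One conservative head for each kind of term.**

| Kind | Potential | Gradient | Keys |
|---|---|---|---|
| Logarithm | $\log(1+x+y)$ | $\dfrac{(x,\ y)}{1+x+y}$ | 3 |
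| Arctangent | $\dfrac2{\sqrt3}\arctan\dfrac{\sqrt3\,y}{2+2x+y}$ | $\dfrac{(-xy,\ y+xy)}{(1+x)^2+(1+x)y+y^2}$ | 7 |
| Readout | $\dfrac{x}{1+x+y}$ | $\dfrac{(x+xy,\ -xy)}{(1+x+y)^2}$ | 9 |
| Ridge | $\displaystyle\int_0^{q_1}\frac{dt}{1+e^t+e^{\sqrt2t}}$ | $\dfrac{(1,\ 0)}{1+x+x^{\sqrt2}}$ | 3 |

**Proposition 9 (No kind is redundant).** *None of these potentials has a representation as in Theorem 5 that uses only the other three kinds of terms.*

The proof compares poles and residues (Appendix A.6). In particular, the seven-key head is an exact gradient that is not a linear combination of finitely many tied heads.

Requiring convexity does not shorten the list. The first potential and the negative of the fourth are convex. The other two become convex after a large multiple of the keys is added to the values, and they still require their own kind of term (Appendix A.6).

## 6 DISCUSSION AND CONCLUSION

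A conservative softmax network is, locally and away from an analytic subset, the derivative of an explicit expression in its own scores. The only integrals left unevaluated are one-dimensional. For one layer the list of energies is complete, and factorization explains when log-sum-exp is forced.

We have not shown that the terms of (4) can be chosen without poles in deeper networks. LayerNorm and RMSNorm introduce square roots, which the partial-fraction argument does not cover. The results concern exact conservativeness and give no bound on the size of the representation. Finally, Theorem 6 restricts the energies available to a memory. Realizing one on exactly the same keys imposes a further linear condition on the support of its numerator.

## A PROOF DETAILS

Put $R=\mathbb C[q][y^{\pm1}]$. For nonzero $G\in R$, let $\operatorname{Newt}G$ be the convex hull of its exponents in $\Gamma\otimes\mathbb R\cong\mathbb R^r$. Newton polytopes add under multiplication. It follows that

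$$
R\cap\mathcal A_{\mathbb C}=\mathbb C[q]. \tag{11}
$$

### A.1 Supports, positivity, and Lemma 4

**Lemma 10.** *Let $p$ divide a positive sum, and let $G\in R$ satisfy $\operatorname{Newt}G\subseteq\operatorname{Newt}p$. Then $G/p\in\mathcal A_{\mathbb C}$. If $G$ has constant coefficients, then $G/p\in\mathcal B_{\mathbb C}$.*

*Proof.* After multiplying $G$ and $p$ by the cofactor, we may assume that $p$ is positive. Let $S$ be its support and $m=|S|$. Let $W$ be the sum of $e^\gamma$ over all $\gamma\in\Gamma\cap m\operatorname{conv}S$.

An exponent of $GW$ can be written as $\nu=\sum_{\gamma\in S}\lambda_\gamma\gamma$ with $\lambda_\gamma\ge0$ and $\sum\lambda_\gamma=m+1$. Some $\lambda_\gamma$ is at least one. Then $\nu-\gamma$ occurs in $W$, so $\nu$ occurs in $pW$. Thus $GW/(pW)$ has the form (1). □

Fix a positive sum $Z=\sum_{\gamma\in S}w_\gamma e^\gamma$, and put $s_\gamma=w_\gamma e^\gamma/Z$. Let $X$ be the set of points of the probability simplex that satisfy all polynomial relations among the functions $s_\gamma$. By Lemma 1, up to positive rescaling of coordinates, $X$ is the nonnegative part of the projective toric variety defined by $S$. This set is homeomorphic to $\operatorname{conv}S$ (Fulton, 1993, §4.2; Sottile, 2003).

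**Lemma 11.** *If a real polynomial $G$ is positive on $X$, then $G(s)=N/Z^n$ for some $n$ and some positive sum $N$ with the same support as $Z^n$. In particular, $1/G(s)\in\mathcal B$.*

*Proof.* Let $I_1,\dots,I_m$ generate the real relations. By compactness, $G+M\sum I_j^2$ is positive on the entire simplex for large $M$. Homogenize it using $\sum s_\gamma=1$. Pólya's theorem (1928) states that a homogeneous polynomial positive on the simplex has all coefficients positive after multiplication by a large power of $\sum s_\gamma$. Substituting $s_\gamma=w_\gamma e^\gamma/Z$ proves the claim. □

This use of Pólya's theorem follows Schweighofer (2002). Related results on positive multiples are due to Handelman (1985).

*Proof of Lemma 4.* Positive sums have no real zeros, so neither does $p$. Let $W$ be a positive sum with the support of $p$, and put $f=p/W$. By Lemma 10, both $f$ and $1/f$ lie in $\mathcal B_{\mathbb C}$. Over a common denominator $Z$, they are linear functions of $s$ whose product is one on $X$. Lemma 11 applied to $|f|^2$ gives

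$$
2\log|p|=2\log W+\log N-n\log Z.
$$

Since $X$ is homeomorphic to a convex polytope, $f=e^\psi$ for a continuous $\psi:X\to\mathbb C$. Choose $m$ with $\operatorname{Re}e^{\psi/m}>0$ on $X$. By the Stone–Weierstrass theorem, a complex polynomial $G_1$ approximates $e^{\psi/m}$ so closely that $G_1$ and $G_2=f\overline{G_1}^{\,m}$ both have positive real part on $X$. Up to a constant,

$$
\arg p=m\arctan\frac{\operatorname{Im}G_1(s)}{\operatorname{Re}G_1(s)}+\arctan\frac{\operatorname{Im}G_2(s)}{\operatorname{Re}G_2(s)}.
$$

Both ratios lie in $\mathcal B$ by Lemma 11. □

### A.2 Poles and primitives for polynomial scores

From now on $\Gamma\subset\mathbb R[q]$, so $R$ is closed under differentiation.

**Lemma 12.** *If $g\in\mathcal F$ has a pole of order $m\ge1$ at a prime of $R$, then $dg$ has a pole of order $m+1$ there. In particular, $dg$ has no simple poles. If $dg$ has coefficients in $\mathcal A_{\mathbb C}$, then $g\in\mathcal A_{\mathbb C}$.*

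*Proof.* For the first claim, it suffices to show that no prime $p$ divides all its derivatives. Suppose $\partial_ap=b_ap$ for every $a$. Comparing Newton polytopes gives $b_a\in\mathbb C[q]$, so each term $v_\gamma(q)e^\gamma$ of $p$ satisfies the same equations. Two terms would have constant ratio, contrary to Lemma 1. Hence $p=v(q)e^\gamma$, where $v$ divides all its derivatives. Then $v$ is constant and $p$ is a unit, a contradiction.

Now let $dg$ have coefficients in $\mathcal A_{\mathbb C}$, with positive common denominator $Z$. By the first claim, $g=G/Z$ with $G\in R$. Suppose $\operatorname{Newt}G\not\subseteq\operatorname{Newt}Z$. Order $\Gamma$ by a generic linear functional whose minimum on $\operatorname{Newt}G$ is smaller than on $\operatorname{Newt}Z$.

The expansion of $g$ in increasing exponents then starts with a term $v(q)e^\gamma$ with $\gamma<0$. This term is nonconstant, so $dg$ also has a term with negative exponent. The expansion of a readout has no such term. Therefore $\operatorname{Newt}G\subseteq\operatorname{Newt}Z$, and Lemma 10 applies. □

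### A.3 Proof of Theorem 6

**Directions.** For nonzero $\gamma\in\Gamma$, the rational functions $f(q)$ with $df\wedge d\gamma=0$ form the algebraic closure of $\mathbb C(\gamma)$ in $\mathbb C(q)$. A subfield of $\mathbb C(q)$ of transcendence degree one over $\mathbb C$ that contains a nonconstant polynomial is generated by a polynomial (Schinzel, 2000, §1.2). This closure is therefore $\mathbb C(h)$, and its polynomials form $\mathbb C[h]$.

The field is stable under conjugation, so we may take $h$ real with $h(0)=0$. Fix one such $h$ for each field, and call it a *direction*. The groups $\Gamma_h=\Gamma\cap\mathbb R[h]$ are direct summands of $\Gamma$, and distinct ones meet only in zero.

The field $\mathcal F_h=\mathbb C(h,e^{\Gamma_h})$ is algebraically closed in $\mathcal F$, because adjoining indeterminates preserves relative algebraic closedness. Its transcendence degree is $1+\operatorname{rank}\Gamma_h$. Lemma 1 therefore gives $C_{dh}=\mathcal F_h$.

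**Removing the logarithms.** Apply Proposition 3 and factor each $p_j$. Units contribute differentials of polynomials. Collect the ridge factors and the terms $\tau_j\,dh_j$ by direction. This gives

$$
\omega_1:=\omega-\sum_{p\text{ not ridge}}c_p\frac{dp}p=dg+\sum_h\sigma_h,\qquad \sigma_h\in\mathcal F_h\,dh. \tag{12}
$$

An irreducible exponential sum at which $\sigma_h$ has a pole is a ridge factor of direction $h$, as its Newton polytope is parallel to $\Gamma_h\otimes\mathbb R$. Hence, if $p\nmid Z$, a nonzero $c_p$ would give $dg$ a simple pole. By Lemma 12, only factors of $Z$ occur in the first sum. By Lemma 10, $\omega_1$ has coefficients in $\mathcal A_{\mathbb C}$.

**Projecting onto a direction.** Write $\Gamma=\Gamma_h\oplus\Delta$, and order $\Delta$ lexicographically. Expand elements of $\mathcal F$ as iterated Laurent series in $e^\Delta$ over $\mathbb C(q,e^{\Gamma_h})$. Let $T_h$ extract the constant term. It commutes with differentiation and fixes $\mathcal F_h$.

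For a readout, $T_h$ keeps the terms of the numerator and denominator whose $\Delta$-component is the lowest one in the denominator. The result is a readout over $\Gamma_h$. For $h'\ne h$, the group $\Gamma_{h'}$ projects injectively to $\Delta$. The expansion of an element of $\mathcal F_{h'}$ thus involves only exponents in $\Gamma_{h'}$, and its constant term lies in $\mathbb C(q)$.

Next put $E=\mathbb C(e^{\Gamma_h})$, and treat these exponentials as indeterminates. Substitute a generic line $q=q_0+tv$, on which the finitely many functions involved are defined and $h$ has degree $m\ge1$. Let $\operatorname{Tr}$ be the trace from $E(t)$ to $E(h)=\mathcal F_h$. Define

$$
\Pi_hf=\frac1m\operatorname{Tr}(T_hf),\qquad
\Pi_h\Big(\sum_af_a\,dq_a\Big)=\frac1m\operatorname{Tr}\Big(\sum_av_a(T_hf_a)\frac{dt}{dh}\Big)dh.
$$

The derivation $d/dh$ of $\mathcal F_h$ extends uniquely to $E(t)$ and commutes with the trace. Hence $\Pi_hd=d\Pi_h$ and $\Pi_h\sigma_h=\sigma_h$. For $h'\ne h$, the form $\Pi_h\sigma_{h'}$ is rational in $q$.

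Since $t$ is integral over $\mathbb C[h]$, each function

$$
\operatorname{Tr}\Big(t^j\frac{dt}{dh}\Big)=\frac1{j+1}\frac{d}{dh}\operatorname{Tr}(t^{j+1})
$$

is a polynomial in $h$. Therefore $\Pi_h\omega_1=\tau_h(h)\,dh$, where $\tau_h$ is a complex one-variable readout.

**The remainder is a readout.** Apply each $\Pi_h$ to (12) and subtract. We obtain

$$
\omega_2:=\omega_1-\sum_h\Pi_h\omega_1=dg_1+\lambda,
$$

with $g_1\in\mathcal F$ and $\lambda$ rational in $q$. Let $T_0$ extract the constant term in all the exponentials. Then $T_0\omega_2=dT_0g_1+\lambda$. The left side is a closed polynomial form, so $\lambda$ has a rational primitive. Thus $\omega_2=dg_2$ with $g_2\in\mathcal F$, and Lemma 12 gives $g_2\in\mathcal A_{\mathbb C}$.

**Only directions of factors are needed.** Suppose $Z$ has no ridge factor of direction $h$. Then $\Pi_h\omega_1+dg_2$ is regular at every irreducible sum over $\Gamma_h$. Run the proof of Proposition 3 on $\Pi_h\omega_1$ with the group $\Gamma_h$.

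At the first stage with a nonzero residue $\rho_\alpha$, the form $\Pi_h\omega_1$ would differ by an exact form from one with a simple pole at such a sum. Some exact form would then have a simple pole, contrary to Lemma 12. All residues therefore vanish, so $\Pi_h\omega_1$ has a primitive in $\mathcal F$. By Lemma 12 this primitive is a complex readout, and we absorb it into $g_2$. Taking real parts and integrating gives (9).

**No repeated factors.** In this case $\omega_1$ has at most simple poles, all at factors of $Z$. By (12) and Lemma 12, they occur only at ridge factors. Its denominator thus divides $\prod_hS_h$, where $S_h$ is the product of the ridge factors of $Z$ of direction $h$, normalized to have exponents in $\Gamma_h$.

For $h'\ne h$, the lowest $\Delta$-component of $S_{h'}$ is a single monomial. Hence $S_h$ is a denominator for $T_h\omega_1$, and also for $\Pi_h\omega_1$. It follows that $dg_2$ has at most simple poles. Lemma 12 gives $g_2\in R$, and (11) shows that $g_2$ is a polynomial. □

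### A.4 Proof of Theorem 5

For one-layer networks, necessity follows from Theorem 6 and Lemma 4.

For a fixed-memory map, every direction is linear and $\omega_1$ has coefficients in $\mathcal B_{\mathbb C}$. The projections $\Pi_h$ preserve this property. Let $\partial_a^0$ differentiate in $q_a$ with $y$ held fixed. For linear scores it commutes with every $\partial_b$, and it annihilates the coefficients of $dg_2$. Each $\partial_a^0g_2$ is therefore constant, so $g_2$ is a linear function plus an element of $\mathcal B_{\mathbb C}$. A real linear function has the permitted form $\log e^{b^\top q}$.

Conversely, with $s_\gamma$ denoting the normalized weights in (1),

$$
\partial_af=\sum_\gamma s_\gamma(\partial_av_\gamma+v_\gamma\partial_a\gamma)-f\sum_\gamma s_\gamma\partial_a\gamma,\qquad
\partial_a\log Z=\sum_\gamma s_\gamma\partial_a\gamma.
$$

Both are readouts. Lemma 11 gives $1/(1+f^2)\in\mathcal B$ for $f\in\mathcal B$, so $\partial_a\arctan f$ is a readout. So is $\phi'(h)\partial_ah$.

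A common denominator now expresses $\nabla\Phi$ as one softmax with polynomial scores and values. Under the fixed-memory restrictions, the scores are affine and the values are constant. □

### A.5 Proofs of the corollaries

*Corollary 7.* Noncollinear keys exclude ridge factors. Theorem 6 gives $F=\nabla g+\sum_\ell\alpha_\ell\nabla\log Z_\ell$ with $g$ polynomial. For the $\ell$th head, $F_\ell-\alpha_\ell\nabla\log Z_\ell$ can have a pole only at $Z_\ell$, and no other term can cancel it. This difference therefore has no pole. It is polynomial by (11) and bounded, hence constant. Comparing coefficients gives the stated values. The converse follows by differentiation. □

*Corollary 8.* Write $z_{\ell ij}=x_i^\top A_\ell x_j$. For fixed $\ell$ and $i$, the $n-1$ differences $z_{\ell ij}-z_{\ell ii}$ are functionally independent, because only the $j$th depends on $x_j$. Over a larger lattice containing $\Gamma$ with finite index, $Z_{\ell i}$ is a unit times

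$$
1+t_1^N+\dots+t_{n-1}^N,
$$

where the $t_j$ are among the coordinates. This Fermat polynomial is irreducible for $n\ge3$. Hence $Z_{\ell i}$ is irreducible and is not a ridge factor.

Suppose $Z_{\ell i}$ and $Z_{\ell'i'}$ differ by a unit, so their exponent sets differ by a translation $\gamma$. If $i\ne i'$, setting $x_i=0$ collapses the first set to one element but not the second. Thus $i=i'$. Averaging the exponents gives

$$
\gamma=\frac1n\,x_i^\top(A_\ell-A_{\ell'})\sum_jx_j.
$$

Also $\gamma=z_{\ell ii}-z_{\ell'ij}$ for some $j$, and this expression omits some token other than $x_i$. Hence $A_\ell=A_{\ell'}$. The partition functions are therefore pairwise coprime, and Theorem 6 gives (10).

In the standard layer, the output at token $j\ne i$ has no pole at $Z_{\ell i}$, whereas $\nabla_{x_j}\log Z_{\ell i}=s_{\ell ij}A_\ell^\top x_i$ has one. Every $c_{\ell i}$ must vanish, so $F$ is polynomial. Each $\sum_js_{\ell ij}V_\ell x_j$ then has no pole and is polynomial by (11). Comparing coefficients makes $V_\ell x_j$ independent of $j$, which forces $V_\ell=0$. □

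### A.6 Necessity of the four kinds, and convexity

*Proof of Proposition 9.* Given a proposed representation, enlarge $\Gamma$ to contain all its exponents. At an irreducible sum $p$, up to regular forms,

$$
d\log Z_j\equiv m\frac{dp}p,\qquad
d\arctan f_j=\frac1{2i}\,d\log\frac{1+if_j}{1-if_j}\equiv\frac{m'}{2i}\frac{dp}p,
$$

with integers $m,m'$. Logarithms thus contribute real constant residues, and arctangents contribute imaginary ones. Ridge terms have poles only at ridge factors, and $dg$ has no simple pole.

Each trinomial below is irreducible by the Fermat argument in Appendix A.5, and only the last is a ridge factor.

- The first example has a simple pole with residue $1$ at $1+x+y$. It requires a logarithm.
- The second potential equals $(2/\sqrt3)\arg(1+x+e^{i\pi/3}y)$. Its differential has a nonzero imaginary residue at that factor. It requires an arctangent.
- The third gradient has a double pole at $1+x+y$. It requires a readout term.
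- The fourth form is $dq_1/p$ with $p=1+x+x^{\sqrt2}$. Without a ridge term, $dq_1/p-c\,dp/p$ would be regular at $p$ for some constant $c$. Then $1-c(x+\sqrt2\,x^{\sqrt2})$ would be a constant multiple of $p$, which is impossible. □

For convexity, consider a conservative head whose keys affinely span $\mathbb R^d$. Let $\Sigma(q)=\nabla^2\log Z\succ0$. Then $DF=M(q)\Sigma(q)$, where $M(q)$ is the slope of the weighted least-squares affine fit of values to keys. This slope is a convex combination of the slopes that interpolate affinely independent sets of $d+1$ keys (Ben-Tal and Teboulle, 1990). It is therefore bounded uniformly in $q$.

The symmetric matrix $\Sigma^{-1/2}DF\,\Sigma^{-1/2}$ is similar to $M$, so $DF+\alpha\Sigma\succeq0$ everywhere for large $\alpha$. Thus $\Phi+\alpha\log Z$ is convex. Adding $\alpha\log Z$ removes neither the imaginary residue of the second example nor the double pole of the third.
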